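\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\allowdisplaybreaks

\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Stabilised Interior Point Differential Dynamic Programming: Local Quadratic Convergence without Constraint Qualifications or Strict Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the local convergence of Interior Point Differential Dynamic Programming (IPDDP) as the perturbation $\mu$ vanishes. We consider finite-horizon problems with locally Lipschitz second derivatives, near a KKT point that satisfies the second-order sufficient condition. Under strict complementarity, the original algorithms converge quadratically to nearby perturbed KKT points with a constant of order $1/\mu$ and a radius of order $\mu$, and both orders are sharp. We then propose a stabilised algorithm whose constant and radius are independent of $\mu$ if, in addition, the active constraint gradients are linearly independent. With an adaptive parameter update, the stabilised algorithm converges locally and Q-quadratically to an exact KKT point, with no constraint qualification and no strict complementarity. Apart from a bounded number of repeated passes in the whole run, an iteration consists of one backward and one forward pass.
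\end{abstract}

\section{Introduction}

Differential Dynamic Programming (DDP), due to Mayne \cite{mayne}, improves a trajectory by a Riccati-type backward pass followed by a simulation of the nonlinear system under affine feedback. An iteration takes time linear in the horizon, and every iterate obeys the dynamics. Pavlov, Shames and Manzie \cite{psm} extended the method to inequality constraints through their Feasible- and Infeasible-IPDDP algorithms. Their main result \cite[Theorems 2 and 3]{psm} is local quadratic convergence to a perturbed KKT point for a \emph{fixed} perturbation $\mu>0$. It presupposes positive definite stage Hessians and strict feasibility of the new iterate. The dependence of the constant and of the radius on $\mu$ is left open, so the result gives no rate of convergence to a solution of the control problem itself.

The related work forms two groups. The first concerns DDP. Ohno \cite{ohno} proved local convergence of a primal-dual method based on the stagewise KKT conditions. Xu, Gould and Shames \cite{xgs} proved local quadratic convergence of FilterDDP for equality constraints. Xu and Shames \cite{xs} proved its global convergence, treating inequalities at a fixed barrier parameter. The last two papers assume that the Jacobian of each stage's equality constraints with respect to that stage's control has full row rank near the solution, which a pure state constraint violates. Dual-regularised recursions that need no rank condition appear in \cite{jallet,spo}, in multiple-shooting formulations.

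The second group concerns degenerate nonlinear programs. Stabilised sequential quadratic programming \cite{wright98,hager} converges fast under second-order sufficiency alone \cite{fs}, at the cost of an inequality-constrained subproblem per iteration. Active-set identification \cite{ffk} reduces these subproblems to linear systems \cite{is,wright05}. Vicente and Wright \cite{vw} stabilised a primal-dual interior-point method under the Mangasarian--Fromovitz condition. These results do not transfer directly to DDP. The classical comparison of DDP with Newton's method \cite{my} needs bounded feedback gains, whereas active state constraints can make both the value function Hessians and the gains unbounded.

We resolve this difficulty and obtain three results. All are local, and all assume locally Lipschitz second derivatives and the second-order sufficient condition.
\begin{enumerate}
\item Under strict complementarity, the unmodified algorithms of \cite{psm} have a quadratic constant of order $1/\mu$ and a radius of order $\mu$. Positive definiteness and strict feasibility become conclusions (Theorem~\ref{thm:orig}). Neither order can be improved, even for convex problems (Proposition~\ref{prop:sharp}).
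\item If the active gradients are also linearly independent, three changes to the passes make the constant and the radius independent of $\mu$, down to $\mu=0$ (Theorem~\ref{thm:unif}). The conclusion fails if any one change is omitted.
\item With an adaptive parameter update, the stabilised method converges Q-quadratically to an exact KKT point without strict complementarity and without any constraint qualification (Theorem~\ref{thm:main}).
\end{enumerate}
The third statement is the main result. It admits pure state constraints, redundant constraints and equalities, and we know of no earlier convergence rate for a DDP method under such hypotheses. The key step is a uniform bound on the control feedback gains that needs no rank condition (Lemma~\ref{lem:gain}).

Section~\ref{sec:prelim} states the problem and an error bound. Section~\ref{sec:alg} presents the original and stabilised algorithms, each followed by its properties. Section~\ref{sec:ex} proves the lower bounds, and Section~\ref{sec:con} concludes.

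\section{Preliminaries}\label{sec:prelim}

For a given initial state $x_0$, consider the problem
\begin{equation}\label{ocp}
\min\ \sum_{t=0}^{N-1}q_t(x_t,u_t)+p(x_N)\quad\text{s.t.}\quad x_{t+1}=f_t(x_t,u_t),\quad c_t(x_t,u_t)\le0,\quad 0\le t<N.
\end{equation}
Throughout, all functions have locally Lipschitz second derivatives, as is usual for a quadratic rate. Dimensions may depend on $t$, and there is at least one inequality in total. We write $z=(x,u)$ and $\ell_t=q_t+s_t^Tc_t$, and omit the stage index on derivatives.

The states are functions of $\bm u=(u_0,\ldots,u_{N-1})$. Eliminating them gives a cost $J(\bm u)$, a stacked constraint $g(\bm u)\le0$ with Jacobian $G$, and a Lagrangian $L(\bm u,\bm s)=J+\bm s^Tg$. The symbol $\nabla$ refers to $\bm u$. The indices $t,k$ select stages, $i$ selects a scalar constraint, and an index set selects rows. With slacks $\bm y$, let $w=(\bm u,\bm s,\bm y)$ and
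\begin{equation*}
F(w,\mu):=\big(\nabla L,\ g+\bm y,\ (s_iy_i-\mu)_i\big).
\end{equation*}
A zero of $F(\cdot,\mu)$ with $\bm s,\bm y\ge0$ is a \emph{perturbed KKT point}, or a \emph{KKT point} if $\mu=0$. We call $w$ \emph{interior} if $\bm s,\bm y>0$, and then define the residual
\begin{equation*}
R(w,\mu):=\Big\|\Big(\nabla L,\ g+\bm y,\ \Big(\frac{s_iy_i-\mu}{s_i+y_i}\Big)_i\Big)\Big\|.
\end{equation*}
It is computed in time linear in $N$ from the costates:
\begin{equation}\label{costate}
\lambda_N=p_x,\qquad \lambda_t=\ell_x+f_x^T\lambda_{t+1},\qquad \nabla_{u_t}L=\ell_u+f_u^T\lambda_{t+1}.
\end{equation}

A control variation $\bm v$ generates the linearised trajectory
\begin{equation}\label{lin}
\zeta_t=(\xi_t,v_t),\qquad \xi_{t+1}=f_z\zeta_t.
\end{equation}
For $\xi_0=0$ we have $(G\bm v)_t=c_z\zeta_t$. Given vectors $\nu=(\nu_1,\ldots,\nu_N)$, define the symmetric matrix $H(\nu)$ by
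\begin{equation*}
\bm v^TH(\nu)\bm v=\sum_{t=0}^{N-1}\zeta_t^T(\ell_{zz}+\nu_{t+1}\cdot f_{zz})\zeta_t+\xi_N^Tp_{xx}\xi_N,\qquad \xi_0=0,
\end{equation*}
where $\nu_{t+1}\cdot f_{zz}$ is the Hessian of $\nu_{t+1}^Tf_t$. The second-order adjoint formula states that $H(\lambda)=\nabla^2L$, see \cite{db}.

Fix a KKT point $w^\star$. Let $G^\star$ and $H^\star$ be the values of $G$ and $\nabla^2L$ there, and put
\[
\cA=\{i:y_i^\star=0\},\qquad \cA_0=\{i\in\cA:s_i^\star=0\}.
\]
\emph{Strict complementarity} means $\cA_0=\emptyset$. The following second-order sufficient condition is in force throughout.

\begin{assump}\label{as:sosc}
$d^TH^\star d>0$ for every $d\ne0$ such that $G_i^\star d\le0$ for $i\in\cA_0$ and $G_i^\star d=0$ for $i\in\cA\setminus\cA_0$.
\end{assump}

In particular, $H^\star$ is positive definite on $\ker G_\cA^\star$. By Debreu's lemma \cite{debreu}, there are $\rho_0,\gamma_0>0$ with
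\begin{equation}\label{debreu}
H^\star+\rho_0(G_\cA^\star)^TG_\cA^\star\succeq2\gamma_0I.
\end{equation}
We also use Hoffman's lemma \cite{hoffman}: the distance from a point to a fixed nonempty polyhedron is at most a constant times the violation of its defining linear equations and inequalities.

\begin{remark}[Conventions]
Vector norms are Euclidean, matrix norms are the induced ones, and $\|v\|_P^2=v^TPv$. Including the states in $w$, as in \cite{psm}, changes only constants. The letter $C$ and the symbols $O(\cdot)$ and $\asymp$ (equality up to constant factors) involve constants that depend on the problem, including $N$, on $w^\star$, and on a parameter $K$ where one is present. They never depend on $\mu$ or on the iterate, and they remain valid when neighbourhoods are shrunk.
\end{remark}

For $Z\subseteq\cA_0$, let $\cW_Z$ be the set of KKT points with $\bm u=\bm u^\star$ and $\bm s_Z=0$. It is a polyhedron containing $w^\star$. The next lemma is a variant of a known error bound \cite{hg}.

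\begin{lemma}\label{lem:eb}
For $Z\subseteq\cA_0$ and interior $w$ near $w^\star$, we have $R(w,0)+\|\bm s_Z\|\asymp\dist(w,\cW_Z)$.
\end{lemma}
\begin{proof}
Write $R=R(w,0)$. The quotient $s_iy_i/(s_i+y_i)$ lies between $\frac12\min(s_i,y_i)$ and $\min(s_i,y_i)$. Hence $R+\|\bm s_Z\|\le C\dist(w,\cW_Z)$ by Lipschitz continuity.

We next show that $\|\bm u-\bm u^\star\|\le CR$. Otherwise there is a sequence $w\to w^\star$ along which $\tau=\|\bm u-\bm u^\star\|>0$, $R=o(\tau)$ and $(\bm u-\bm u^\star)/\tau\to d$. For $i\in\cA$ we have $0<y_i=-\tau G_i^\star d+o(\tau)$, so $G_i^\star d\le0$. If this inequality is strict, or if $i\notin\cA$, then $\min(s_i,y_i)=o(\tau)$ forces $s_i=o(\tau)$ and $s_i^\star=0$. Thus $d$ lies in the cone of Assumption~\ref{as:sosc}, and $(G^\star d)^T(\bm s-\bm s^\star)=o(\tau)$. Multiplying
\[
o(\tau)=\nabla L(\bm u,\bm s)=\tau H^\star d+(G^\star)^T(\bm s-\bm s^\star)+o(\tau)
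\]
by $d^T$ gives $d^TH^\star d=0$, a contradiction.

It follows that $\|\bm y-\bm y^\star\|$, $\|\nabla L(\bm u^\star,\bm s)\|$ and the $s_i$ with $i\notin\cA$ are all $O(R)$. Hoffman's lemma completes the proof.
\end{proof}

\section{Primal-Dual Interior-Point DDP with Vanishing Perturbation}\label{sec:alg}

We first write the two passes with enough freedom to cover both the algorithms of \cite{psm} and the stabilised one. A backward pass followed by a forward pass is called a \emph{sweep}. All steps are full steps.

\subsection{Interior-Point DDP}

Let $w$ be interior, $\mu\ge0$ and $\delta\in[0,1]$. Define a diagonal matrix $D$ and a vector $r$, with stage blocks $D_t$ and $r_t$, by
\begin{equation*}
D_i=y_i/s_i+\delta,\qquad r_i=g_i+\mu/s_i.
\end{equation*}

\subsubsection{Backward pass}
Starting from $V_x^N=p_x$ and $V_{xx}^N=p_{xx}$, compute for $t=N-1,\ldots,0$
\begin{equation}\label{back}
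\begin{aligned}
Q_z^t&=\ell_z+f_z^TV_x^{t+1}+c_z^TD_t^{-1}r_t,\\
Q_{zz}^t&=\ell_{zz}+\nu_{t+1}\cdot f_{zz}+f_z^TV_{xx}^{t+1}f_z+c_z^TD_t^{-1}c_z,\\
\alpha_t&=-(Q_{uu}^t)^{-1}Q_u^t,\qquad \beta_t=-(Q_{uu}^t)^{-1}Q_{ux}^t,\\
V_x^t&=Q_x^t+\beta_t^TQ_u^t,\qquad V_{xx}^t=Q_{xx}^t+Q_{xu}^t\beta_t.
\end{aligned}
\end{equation}
The vectors $\nu_t$ are specified below. We call the matrices $Q_{uu}^t$ the \emph{pivots}.

\subsubsection{Forward pass}
With $x_0^+=x_0$, the new trajectory is
\begin{equation}\label{roll}
u_t^+=u_t+\alpha_t+\beta_t(x_t^+-x_t),\qquad x_{t+1}^+=f_t(x_t^+,u_t^+).
\end{equation}
The update functions for the multipliers and slacks, in terms of a state deviation $\xi$, are
\begin{align*}
\psi_t(\xi)&=s_t+D_t^{-1}\big(r_t+c_x\xi+c_u(\alpha_t+\beta_t\xi)\big),\\
\chi_t(\xi)&=-c_t-c_x\xi-c_u(\alpha_t+\beta_t\xi)+\delta\big(\psi_t(\xi)-s_t\big).
\end{align*}
Infeasible-IPDDP \cite{psm} is the choice
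\begin{equation*}
\delta=0,\qquad \nu_t=V_x^t,\qquad s_t^+=\psi_t(x_t^+-x_t),\qquad y_t^+=\chi_t(x_t^+-x_t).
\end{equation*}
Feasible-IPDDP is the same except that $\bm y=-g(\bm u)$ and $\bm y^+=-g(\bm u^+)$. In both cases the coefficients $Q$ in \eqref{back} are those denoted by $\hat Q$ in \cite{psm}.

\subsection{Properties of Interior-Point DDP}

Start \eqref{lin} at stage $t$ from $\xi_t=\xi$, with $\bm v=(v_t,\ldots,v_{N-1})$, and consider the model
\begin{align*}
m_t(\xi,\bm v)={}&\sum_{k=t}^{N-1}\Big[\ell_z^T\zeta_k+\tfrac12\zeta_k^T(\ell_{zz}+\nu_{k+1}\cdot f_{zz})\zeta_k+\tfrac12\|r_k+c_z\zeta_k\|_{D_k^{-1}}^2\Big]\\
&+p_x^T\xi_N+\tfrac12\xi_N^Tp_{xx}\xi_N.
\end{align*}
If the pivots after stage $t$ are positive definite, completing squares from the last stage backwards gives
\begin{equation}\label{squares}
m_t=\text{const}+(Q_z^t)^T\zeta_t+\tfrac12\zeta_t^TQ_{zz}^t\zeta_t+\tfrac12\sum_{k>t}\|v_k-\alpha_k-\beta_k\xi_k\|_{Q_{uu}^k}^2.
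\end{equation}
Let $T_t$ be the Hessian of $m_t$ in $\bm v$. It involves only $\nu_{t+1},\ldots,\nu_N$ and is a trailing principal block of $T_0=H(\nu)+G^TD^{-1}G$. By \eqref{squares} with $\xi=0$,
\begin{equation}\label{Tt}
\bm v^TT_t\bm v=v_t^TQ_{uu}^tv_t+\sum_{k>t}\|v_k-\beta_k\xi_k\|_{Q_{uu}^k}^2.
\end{equation}

When all pivots are positive definite, define the \emph{linear step} $w^\circ=w+(\Delta\bm u,\Delta\bm s,\Delta\bm y)$ by $\xi_0^\circ=0$ and
\begin{equation}\label{linstep}
\Delta u_t=\alpha_t+\beta_t\xi_t^\circ,\quad \xi_{t+1}^\circ=f_x\xi_t^\circ+f_u\Delta u_t,\quad s_t^\circ=\psi_t(\xi_t^\circ),\quad y_t^\circ=\chi_t(\xi_t^\circ).
\end{equation}
By \eqref{squares}, $\Delta\bm u$ minimises
\[
m_0(0,\bm v)=\nabla L^T\bm v+\tfrac12\bm v^TH(\nu)\bm v+\tfrac12\|r+G\bm v\|_{D^{-1}}^2.
\]
Since $\Delta\bm s=D^{-1}(r+G\Delta\bm u)$, we obtain
\begin{equation}\label{newton}
\begin{aligned}
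H(\nu)\Delta\bm u+G^T\Delta\bm s&=-\nabla L,\\
G\Delta\bm u+\Delta\bm y-\delta\Delta\bm s&=-(g+\bm y),\\
s_i\Delta y_i+y_i\Delta s_i&=\mu-s_iy_i.
\end{aligned}
\end{equation}

The weights $1/D_i$ of active constraints may become arbitrarily large. The next definition requires that they do not grow faster than the reciprocal of the distance to $\bm u^\star$.

\begin{definition}
Let $K\ge1$. The pair $(w,\delta)$ is \emph{$K$-balanced}, with scale $h\in(0,1]$ and index set $B\subseteq\cA$, if
\[
\|\bm u-\bm u^\star\|\le Kh,\qquad h/K\le D_i\le Kh\quad(i\in B),\qquad D_i\ge1/K\quad(i\notin B).
\]
\end{definition}

We need a matrix estimate of the kind that underlies stabilised Newton methods \cite{wright98,hager}.

\begin{lemma}\label{lem:mat}
Fix a matrix $A^\star$ of any rank and $K\ge1$. Let $h\in(0,1]$, let $P$ be symmetric and $E$ diagonal, and suppose that
\[
\|P\|\le K,\quad \|A-A^\star\|\le Kh,\quad (h/K)I\preceq E\preceq KhI,\quad T:=P+A^TE^{-1}A\succeq I/K.
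\]
Then the solution of $Pv+A^T\sigma=a$, $Av-E\sigma=b$ satisfies
\[
\|v\|+\|(A^\star)^T\sigma\|\le C(\|a\|+\|b\|),\qquad \|\sigma\|\le C(\|a\|+\|b\|/h),
\]
where $C$ depends only on $A^\star$ and $K$.
\end{lemma}
\begin{proof}
With $X=T^{-1}A^TE^{-1}$, the solution is
\[
v=T^{-1}a+Xb,\qquad \sigma=X^Ta+E^{-1}(AX-I)b.
\]
To bound $X$, take any $b$ and let $v_0$ be the least-norm minimiser of $\|E^{-1/2}(A^\star v-b)\|$. The vector $E^{-1/2}A^\star v_0$ is an orthogonal projection of $E^{-1/2}b$, so $\|A^\star v_0\|\le K\|b\|$. As $v_0\perp\ker A^\star$, we get $\|v_0\|\le C\|b\|$. The normal equation $(A^\star)^TE^{-1}(b-A^\star v_0)=0$ gives
\[
T(Xb-v_0)=(A-A^\star)^TE^{-1}(b-A^\star v_0)-A^TE^{-1}(A-A^\star)v_0-Pv_0.
\]
The right-hand side is $O(\|b\|)$ because $\|A-A^\star\|\,\|E^{-1}\|\le K^2$. Hence $\|X\|\le C$, which proves the bounds on $v$ and $\sigma$. The remaining bound follows from $(A^\star)^T\sigma=a-Pv-(A-A^\star)^T\sigma$.
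\end{proof}

The constraint Jacobian of a tail problem may be rank deficient even when $G_\cA^\star$ has full row rank. Since Lemma~\ref{lem:mat} allows any rank, it applies to every tail.

\begin{lemma}\label{lem:gain}
For each $K\ge1$ there are $\eta,C>0$ with the following property. Let $(w,\delta)$ be $K$-balanced and $\|w-w^\star\|\le\eta$. Suppose that the pivots after stage $t$ are positive definite, and that $\|\nu_k-\lambda_k\|\le\eta$ for $k>t$.
\begin{enumerate}
\item[(a)] If $D_i\le1/\rho_0$ for all $i\in\cA$, then $Q_{uu}^t\succeq\gamma_0I$.
\item[(b)] If $Q_{uu}^k\succeq I/K$ for all $k\ge t$, then $T_t\succeq I/C$ and $\|\beta_t\|\le C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Setting $\nu_k=\lambda_k$ for $k\le t$ does not alter $T_t$. For small $\eta$, \eqref{debreu} then gives
\[
T_0\succeq H(\nu)+\rho_0G_\cA^TG_\cA\succeq\gamma_0I.
\]
Thus $T_t\succeq\gamma_0I$, and the claim follows on taking $v_k=\beta_k\xi_k$, $k>t$, in \eqref{Tt}.

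(b) By backward induction, we may assume that $\|\beta_k\|\le C$ for $k>t$. For $\xi=0$, the vector $\bm v$ is recovered from $v_t$ and the differences $v_k-\beta_k\xi_k$ by a linear recursion with bounded coefficients. Therefore \eqref{Tt} gives $T_t\succeq I/C$.

Let $A$ and $A^\star$ be the submatrices of $G$ and $G^\star$ formed by the rows in $B$ and the columns of stages $t,\ldots,N-1$. Put $E=\diag(D_i)_{i\in B}$. Then $\|A-A^\star\|\le Ch$, and there are only finitely many possible $A^\star$.

Up to a constant, the terms of $m_t$ with weights $1/D_i$, $i\in B$, equal $\frac12\|r_B+A'\xi+A\bm v\|_{E^{-1}}^2$ for a bounded matrix $A'$. Here the rows of $A$ and $A'$ that belong to stages before $t$ are zero. All other quadratic terms of $m_t$ have bounded coefficients. Consequently $T_t=P+A^TE^{-1}A$ with $\|P\|\le C$.

The minimiser of $m_t(\xi,\cdot)$ is affine in $\xi$, and its linear part $\bm v$ solves
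\[
T_t\bm v=a+A^TE^{-1}b,\qquad b=-A'\xi,\qquad \|a\|\le C\|\xi\|.
\]
This is the system of Lemma~\ref{lem:mat} with $\sigma$ eliminated, so $\|\bm v\|\le C\|\xi\|$. By \eqref{squares}, the first block of $\bm v$ is $\beta_t\xi$.
\end{proof}

The next lemma estimates the error of the linear step and the distance between the linear and nonlinear forward passes.

\begin{lemma}\label{lem:step}
For each $K\ge1$ there are $\eta,C>0$ with the following property. Let $(w,\delta)$ be $K$-balanced with scale $h$ and index set $B$, and let $Q_{uu}^t\succeq I/K$ for all $t$. Let $F(\hat w,\hat\mu)=0$, and suppose that $\|w-w^\star\|$, $e:=\|w-\hat w\|$ and $\omega:=\max_t\|\nu_t-\lambda_t\|$ are at most $\eta$. Put
\[
\kappa_i=\mu-\hat\mu+(s_i-\hat s_i)(y_i-\hat y_i),\qquad \Theta=e^2+\delta e+\max_i\frac{|\kappa_i|}{s_i+y_i}.
\]
Then $(\check{\bm u},\check{\bm s},\check{\bm y}):=w^\circ-\hat w$ satisfies
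\begin{align}
\|\check{\bm u}\|+\|\check{\bm y}\|+\|\check{\bm s}_{B^c}\|+\|(G^\star)^T\check{\bm s}\|&\le C(\Theta+\omega e),\label{est1}\\
\|\check{\bm s}\|&\le C(\Theta/h+\omega e).\label{est2}
\end{align}
If also $\|\Delta\bm u\|\le\eta$, then, with $d_t:=x_t^+-x_t-\xi_t^\circ$,
\begin{equation}\label{est3}
\|\bm u^+-\bm u^\circ\|+\max_t\|d_t\|\le C\|\Delta\bm u\|^2.
\end{equation}
\end{lemma}
\begin{proof}
From \eqref{newton}, $F(\hat w,\hat\mu)=0$ and Taylor's theorem,
\begin{equation}\label{errsys}
H(\nu)\check{\bm u}+G^T\check{\bm s}=O(e^2+\omega e),\qquad
G\check{\bm u}+\check{\bm y}-\delta\check{\bm s}=O(e^2+\delta e),
\end{equation}
and $s_i\check y_i+y_i\check s_i=\kappa_i$ holds exactly. Since $(s_i+y_i)/s_i\le1+D_i$, elimination of $\check y_i$ gives
\[
G_i\check{\bm u}-D_i\check s_i=O\big((1+D_i)\Theta\big).
\]
For $i\in B$ the right-hand side is $O(\Theta)$. For $i\notin B$ we obtain $\check s_i=G_i\check{\bm u}/D_i+O(\Theta)$, which we substitute into the first equation of \eqref{errsys}. Thus $(\check{\bm u},\check{\bm s}_B)$ solves the system of Lemma~\ref{lem:mat} with
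\[
P=H(\nu)+\sum_{i\notin B}G_i^TG_i/D_i,\quad A=G_B,\quad E=\diag(D_i)_{i\in B},
\]
and with $a=O(\Theta+\omega e)$, $b=O(\Theta)$. Here $T=T_0\succeq I/C$ by Lemma~\ref{lem:gain}(b). Lemma~\ref{lem:mat} yields all the bounds in \eqref{est1} and \eqref{est2} except that on $\check{\bm y}$. This last bound follows from the second equation of \eqref{errsys}, using $\delta\le D_i\le Kh$ for $i\in B$ and $\delta\le1$ otherwise.

Finally, $d_0=0$, $u_t^+-u_t^\circ=\beta_td_t$, and
\[
d_{t+1}=(f_x+f_u\beta_t)d_t+O\big((\|\Delta\bm u\|+\|d_t\|)^2\big).
\]
The gains are bounded by Lemma~\ref{lem:gain}(b), so \eqref{est3} follows by induction on $t$.
\end{proof}

We can now determine how the result of \cite{psm} depends on $\mu$.

\begin{theorem}\label{thm:orig}
Let Assumption~\ref{as:sosc} and strict complementarity hold. There are $M,\varepsilon>0$, independent of $\mu$, with the following property. Let $\hat w$ be a perturbed KKT point for some $\mu>0$, with $\|\hat w-w^\star\|\le\varepsilon$. If an iterate $w$ of Feasible- or Infeasible-IPDDP satisfies $\|w-\hat w\|\le\mu/(2M)$, then $w$ and $w^+$ are interior, $Q_{uu}^t\succeq\gamma_0I$ for all $t$, and
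\[
\|w^+-\hat w\|\le\frac M\mu\|w-\hat w\|^2\le\frac12\|w-\hat w\|.
\]
\end{theorem}
\begin{proof}
For small $\varepsilon$, strict complementarity gives $\hat s_i\asymp1$, $\hat y_i\asymp\mu$ for $i\in\cA$, and $\hat s_i\asymp\mu$, $\hat y_i\asymp1$ otherwise. In particular $\mu\le C\varepsilon$ and $R(\hat w,0)\le C\mu$. Lemma~\ref{lem:eb} then gives $\|\hat{\bm u}-\bm u^\star\|\le C\mu$.

Put $e=\|w-\hat w\|$. For large $M$, the multipliers and slacks of every point within $\mu/(2M)$ of $\hat w$ are within a factor of two of those of $\hat w$. Hence all such points are interior. Moreover, $(w,0)$ is $K$-balanced with $h=\mu$, $B=\cA$ and a fixed $K\ge1/\gamma_0$. For small $\varepsilon$ we also have $D_i\le1/\rho_0$ on $\cA$.

We show by backward induction that $\|V_x^t-\lambda_t\|\le Ce/\mu$. The difference vanishes at $t=N$. Suppose the bound holds after stage $t$. Since $e/\mu\le1/(2M)$ is small, Lemma~\ref{lem:gain} gives $Q_{uu}^t\succeq\gamma_0I$ and $\|\beta_t\|\le C$. By \eqref{costate} and \eqref{back},
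\[
V_x^t-\lambda_t=\beta_t^T\nabla_{u_t}L+(f_x+f_u\beta_t)^T(V_x^{t+1}-\lambda_{t+1})+(c_x+c_u\beta_t)^TD_t^{-1}r_t.
\]
Both $\nabla L$ and $s_ig_i+\mu$ vanish at $\hat w$. Hence $\|\nabla L\|\le Ce$ and $|r_i|/D_i=|s_ig_i+\mu|/y_i\le Ce/\mu$, which completes the induction.

Apply Lemma~\ref{lem:step} with $\hat\mu=\mu$. Since $s_i+y_i\asymp1$, we have $\Theta\le Ce^2$, and we have shown that $\omega\le Ce/\mu$. Therefore $\|w^\circ-\hat w\|\le Ce^2/\mu$ and $\|\Delta\bm u\|\le Ce$. The maps $\psi_t$ and $\chi_t$ have Lipschitz constants at most $C/\mu$, so \eqref{est3} gives $\|w^+-\hat w\|\le Ce^2/\mu$ for the infeasible variant. For the feasible variant, use in addition $\|g(\bm u^+)-g(\hat{\bm u})\|\le C\|\bm u^+-\hat{\bm u}\|$. Taking $M\ge C$ proves the estimate. It also places $w^+$ in the same ball as $w$, so $w^+$ is interior.
\end{proof}

\subsection{Stabilised Interior-Point DDP}

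The factor $1/\mu$ is removed by three changes, none of which alters the order of the cost of a sweep.

\subsubsection{Backward pass}
We use \eqref{back} with the following choices.
\begin{enumerate}
\item[(S1)] The parameter $\delta$ is a residual. For a prescribed $\mu$ it is $\delta=R(w,\mu)$.
\item[(S2)] The curvature of the dynamics is weighted by the costates, $\nu_t=\lambda_t$.
\end{enumerate}
The first choice is the dual stabilisation of \cite{wright98,hager}, which here also serves to keep the gains bounded. The second comes from the stagewise Newton method \cite{db} and was used for constrained DDP in \cite{xgs}.

\subsubsection{Forward pass}
States and controls still follow the nonlinear closed loop \eqref{roll}.
\begin{enumerate}
\item[(S3)] Multipliers and slacks follow the linear recursion \eqref{linstep}, with a componentwise safeguard:
\[
\bm s^+=\max(\bm s^\circ,\delta\bm s),\qquad \bm y^+=\max(\bm y^\circ,\delta\bm y).
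\]
\end{enumerate}
The new point is interior whenever $\delta>0$. For real $a^\circ,a$ and for $\hat a\ge0$, $\delta\in[0,1]$, we have
\begin{equation}\label{safe}
|\max(a^\circ,\delta a)-\hat a|\le\max\big(|a^\circ-\hat a|,\ \delta|a-\hat a|\big),
\end{equation}
because the maximum is at least $a^\circ$ and $\delta a-\hat a\le\delta(a-\hat a)$.

\subsubsection{Adaptive parameter update}
To solve \eqref{ocp} itself, the \emph{adaptive algorithm} maintains an index set $Z$ and a number $\rho$. Initially $Z=\emptyset$ and $\rho=1$, and both are carried from one iteration to the next. An iteration from an interior $w$ is as follows.
\begin{enumerate}
\item Set $\delta=R(w,0)+\|\bm s_Z\|$ and $B=\{i\notin Z:y_i\le\sqrt\delta\}$. Form the working copy $\tilde w=(\bm u,\tilde{\bm s},\tilde{\bm y})$ with
\[
(\tilde s_i,\tilde y_i)=\begin{cases}
(\rho\delta^2,\ \delta^2),&i\in Z,\\
(s_i,\ \min(y_i,\rho\delta s_i)),&i\in B,\\
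(s_i,\ y_i),&\text{otherwise}.
\end{cases}
\]
Choose any $\mu$ with $0\le\mu\le\delta^2\min_i(\tilde s_i+\tilde y_i)$.
\item Run the backward pass at $\tilde w$ with these $\delta,\mu$ and the costates of $\tilde w$. If a pivot violates $Q_{uu}^t\succeq I/\rho$, double $\rho$ and return to Step 1 with the same $w$.
\item Compute the linear step $w^\circ$ from $\tilde w$. If $s_i^\circ<0$ for some $i\in B$, add all such indices to $Z$ and return to Step 1 with the same $w$.
\item Obtain $w^+$ from $\tilde w$ by \eqref{roll} and (S3).
\end{enumerate}

\begin{remark}
The threshold $\sqrt\delta$ is the identification device of \cite{ffk}. The set $Z$ collects active constraints whose multipliers are to be driven to zero. The algorithm solves no inequality-constrained subproblem and requires no knowledge of problem constants.
\end{remark}

\subsection{Properties of Stabilised Interior-Point DDP}

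Suppose first that strict complementarity holds and $G_\cA^\star$ has full row rank. Then the Jacobian of $F(\cdot,0)$ at $w^\star$ is nonsingular. Indeed, a null vector has $\Delta\bm y_\cA=0$ and $\Delta\bm s_{\cA^c}=0$, hence $G_\cA^\star\Delta\bm u=0$ and $\Delta\bm u^TH^\star\Delta\bm u=0$. This forces $\Delta\bm u=0$, and then $\Delta\bm s=0$ and $\Delta\bm y=0$.

By the inverse function theorem, $F(\cdot,0)$ is bi-Lipschitz near $w^\star$. For small $\mu\ge0$, the map $F(\cdot,\mu)$ therefore has a locally unique zero $w(\mu)=w^\star+O(\mu)$. It is a perturbed KKT point, because one member of each pair $(s_i,y_i)$ stays positive.

\begin{theorem}\label{thm:unif}
Let Assumption~\ref{as:sosc} and strict complementarity hold, and let $G_\cA^\star$ have full row rank. There are $M,\varepsilon>0$ such that, for every $\mu\in[0,\varepsilon]$ and every interior $w$ with $\|w-w(\mu)\|\le\varepsilon$, the sweep (S1)--(S3) has positive definite pivots, $w^+$ is interior, and
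\[
\|w^+-w(\mu)\|\le M\|w-w(\mu)\|^2.
\]
\end{theorem}
\begin{proof}
Put $e=\|w-w(\mu)\|$ and $h=\mu+e$. We have $h>0$ since $w(0)$ is not interior. As $s_i+y_i\asymp1$ and $F(w,\mu)=F(w,0)-F(w(\mu),0)$, we get $\delta\asymp e$. Also $\|w-w^\star\|\le Ch$.

For $i\in\cA$ we have $s_i\asymp1$ and $y_i\le Ch$, so $D_i\le Ch$. Conversely,
\[
\mu\le s_iy_i+(s_i+y_i)\delta\le CD_i,\qquad e\le C\delta\le CD_i.
\]
For $i\notin\cA$ we have $D_i\ge y_i/s_i\ge1/C$. Thus $(w,\delta)$ is $K$-balanced with scale $h$, index set $\cA$ and a fixed $K\ge1/\gamma_0$. For small $\varepsilon$, Lemma~\ref{lem:gain}(a) gives $Q_{uu}^t\succeq\gamma_0I$ successively for $t=N-1,\ldots,0$.

Apply Lemma~\ref{lem:step} with $\hat w=w(\mu)$, for which $\omega=0$ and $\Theta\le Ce^2$. The rank hypothesis gives
\[
\|\check{\bm s}\|\le C\big(\|(G^\star)^T\check{\bm s}\|+\|\check{\bm s}_{\cA^c}\|\big),
\]
so \eqref{est1} yields $\|w^\circ-w(\mu)\|\le Ce^2$ and $\|\Delta\bm u\|\le Ce$. The estimate follows from \eqref{est3} and \eqref{safe}. If $e>0$, then $\delta>0$ and $w^+$ is interior. If $e=0$, then $w^+=w$.
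\end{proof}

\begin{remark}
The rank hypothesis refers to the whole control sequence, so it allows pure state constraints. The estimate persists, with a larger $M$, if $\bm y^+$ is replaced by $-g(\bm u^+)$. This gives a feasible variant under the proviso, also made in \cite[Theorem 2]{psm}, that $g(\bm u^+)<0$.
\end{remark}

The main result dispenses with both additional hypotheses. In particular, the multipliers may form an unbounded set, and perturbed KKT points with $\mu>0$ need not exist.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:sosc} hold, and put $\bar\rho=\max(1,4\rho_0,2/\gamma_0)$. There are $M,\varepsilon>0$ such that the adaptive algorithm is well defined from every interior $w^0$ with $\|w^0-w^\star\|\le\varepsilon$, and has the following properties.
\begin{enumerate}
\item[(a)] The iterates $w^j$ are interior and converge to a KKT point $w^\infty=(\bm u^\star,\bm s^\infty,\bm y^\star)$, with
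\[
\|w^{j+1}-w^\infty\|\le M\|w^j-w^\infty\|^2\qquad\text{for all }j\ge0.
\]
\item[(b)] The gains used in Step 4 satisfy $\|\beta_t\|\le M$.
\item[(c)] Steps 2 and 3 cause at most $|\cA_0|+\log_2\bar\rho$ returns to Step 1 in the whole run.
\end{enumerate}
If strict complementarity holds, (a) and (b) are also true when one takes $\tilde w=w$ and omits the tests in Steps 2 and 3.
\end{theorem}
\begin{proof}
We first analyse one execution of the steps, assuming that
\begin{equation}\label{inv}
w\text{ is interior},\qquad \|w-w^\star\|\le\eta,\qquad Z\subseteq\cA_0,\qquad 1\le\rho\le\bar\rho,
\end{equation}
where $\eta$ is sufficiently small.

\emph{The working copy.} Let $\hat w$ be the point of $\cW_Z$ nearest to $w$. By Lemma~\ref{lem:eb}, $\|w-\hat w\|\le C\delta$ and $0<\delta\le C\eta$. Thus $y_i\le C\delta\le\sqrt\delta$ on $\cA$, while $y_i\ge y_i^\star/2>\sqrt\delta$ off $\cA$. Hence $B=\cA\setminus Z$. Since $\hat{\bm y}_\cA=0$ and $\hat{\bm s}_Z=0$, we also have $\|\tilde w-\hat w\|\le C\delta$. At $\tilde w$,
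\[
\delta\le D_i\le(1+\bar\rho)\delta\quad(i\in B),\qquad D_i=1/\rho+\delta\quad(i\in Z),\qquad D_i\ge1/C\quad(i\notin\cA).
\]
Therefore $(\tilde w,\delta)$ is $K$-balanced with scale $h=\delta$, index set $B$ and a fixed $K\ge\bar\rho$.

\emph{The pivot test.} If $\rho\ge\max(2\rho_0,1/\gamma_0)$, then $D_i\le1/\rho_0$ on $\cA$. Lemma~\ref{lem:gain}(a) then gives $Q_{uu}^t\succeq\gamma_0I\succeq I/\rho$ for all $t$. So $\rho$ is doubled only when it is below this threshold, and the bound $\rho\le\bar\rho$ is preserved.

\emph{The linear step.} Suppose the pivot test is passed. Apply Lemma~\ref{lem:step} at $\tilde w$ with $\hat\mu=0$ and $\omega=0$. By the choice of $\mu$, we have $\mu/(\tilde s_i+\tilde y_i)\le\delta^2$. Furthermore,
\[
\frac{|\tilde s_i-\hat s_i|\,|\tilde y_i-\hat y_i|}{\tilde s_i+\tilde y_i}\le C\delta^2\qquad\text{for all }i.
\]
On $B$ this holds because $\hat y_i=0$ and $\tilde y_i\le\bar\rho\delta\tilde s_i$. On $Z$ the quotient equals $\rho\delta^2/(1+\rho)$. Off $\cA$ its denominator is bounded away from zero. Thus $\Theta\le C\delta^2$, and \eqref{est1} and \eqref{est2} give
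\begin{gather}
\|\bm u^\circ-\bm u^\star\|+\|\bm y^\circ-\bm y^\star\|+\|\bm s^\circ_{B^c}\|+\|\nabla L(\bm u^\star,\bm s^\circ)\|\le C\delta^2,\label{m1}\\
\|\bm s^\circ-\hat{\bm s}\|\le C\delta.\label{m2}
\end{gather}
Here we used $\hat{\bm s}_{B^c}=0$ and $\nabla L(\bm u^\star,\bm s^\circ)=(G^\star)^T(\bm s^\circ-\hat{\bm s})$.

\emph{The sign test.} If $s_i^\circ<0$ for some $i\in B$, then \eqref{m2} gives $\hat s_i\le C\delta$, and so $s_i\le C\delta$. Hence $s_i^\star\le C\eta$, which forces $s_i^\star=0$ for small $\eta$. The inclusion $Z\subseteq\cA_0$ is therefore preserved, and enlarging $Z$ increases $\delta$ by at most a constant factor. There can be at most $|\cA_0|$ enlargements and $\log_2\bar\rho$ doublings, so Step 4 is reached.

\emph{The accepted step.} In Step 4 we have $\bm s_B^\circ\ge0$. The polyhedron $\cW_Z$ is defined by
\[
\bm u=\bm u^\star,\quad \bm y=\bm y^\star,\quad \nabla L(\bm u^\star,\bm s)=0,\quad \bm s_{B^c}=0,\quad \bm s_B\ge0.
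\]
There are finitely many sets $Z$. Hence \eqref{m1} and Hoffman's lemma provide $w'\in\cW_Z$ with $\|w^\circ-w'\|\le C\delta^2$. By \eqref{m1} and \eqref{m2}, both $\|\tilde w-w'\|$ and $\|\Delta\bm u\|$ are $O(\delta)$. Now \eqref{est3} and \eqref{safe} give $\|w^+-w'\|\le C\delta^2$. The point $w^+$ is interior, and Lemma~\ref{lem:eb} yields
\begin{equation}\label{m3}
R(w^+,0)+\|\bm s_Z^+\|\le C\delta^2,\qquad \|w^+-w\|\le C\delta.
\end{equation}

\emph{Convergence.} Let $Z_j$ and $\delta_j$ be the values of $Z$ and $\delta$ at the first execution of Step 1 in iteration $j$. The accepted execution has $\delta\le C\delta_j$. As long as \eqref{inv} holds, \eqref{m3} therefore gives
\[
\delta_{j+1}\le C\delta_j^2,\qquad \|w^{j+1}-w^j\|\le C\delta_j.
\]
Since $\delta_0\le C\varepsilon$, induction shows that, for small $\varepsilon$, we have $\delta_{j+1}\le\delta_j/2$ and $\|w^j-w^\star\|\le\varepsilon+2C\delta_0\le\eta$ for all $j$. Thus \eqref{inv} always holds. This proves (c), and (b) follows from Lemma~\ref{lem:gain}(b).

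The sequence is Cauchy, and its limit satisfies $\|w^j-w^\infty\|\le C\delta_j$. The closed sets $\cW_{Z_j}$ are nested and decreasing, and $\dist(w^j,\cW_{Z_j})\le C\delta_j\to0$. Hence $w^\infty$ belongs to all of them, and Lemma~\ref{lem:eb} gives $\delta_j\le C\|w^j-w^\infty\|$. Consequently
\[
\|w^{j+1}-w^\infty\|\le C\delta_{j+1}\le C\delta_j^2\le M\|w^j-w^\infty\|^2.
\]

Finally, suppose strict complementarity holds and take $\tilde w=w$, $Z=\emptyset$. On $\cA$ the multipliers are bounded away from zero, so $y_i\le C\delta s_i$ holds automatically and replaces the bound imposed in Step 1. Lemma~\ref{lem:gain}(a) gives $Q_{uu}^t\succeq\gamma_0I$, and \eqref{m2} gives $\bm s_\cA^\circ>0$. The argument above then applies without either test.
\end{proof}

\begin{remark}
An equality constraint can be written as two opposite inequalities. This leaves the critical cone and the Hessian of the Lagrangian unchanged. Theorem~\ref{thm:main} therefore covers equality-constrained problems without the stagewise rank condition of \cite{xgs}. As in Infeasible-IPDDP, the iterates satisfy the dynamics exactly, while the other constraints are guaranteed only in the limit.
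\end{remark}

\section{Analytical example}\label{sec:ex}

One problem shows that Theorem~\ref{thm:orig} is sharp and that each change in Theorem~\ref{thm:unif} is needed. Take $N=2$, $x_0=0$, $u_0=(a,b)$, $u_1=v$, and
\begin{equation}\label{example}
x_1=a+\tfrac12b^2,\quad x_2=0,\quad q_0=-a,\quad q_1=p=0,\quad c_1=x_1+\tfrac12v^2\le0,
\end{equation}
with no constraint at stage $0$. The reduced problem is convex: it minimises $-a$ subject to $a+\frac12b^2+\frac12v^2\le0$. In the coordinates $(a,b,v,s,y)$,
\[
w(\mu)=(-\mu,0,0,1,\mu),\qquad G^\star=(1,0,0),\qquad H^\star=\diag(0,1,1),
\]
so the hypotheses of all three theorems hold.

\begin{proposition}\label{prop:sharp}
Consider \eqref{example} with $0<\mu\le1/50$. Let $w$ range over interior points with $y=-g(\bm u)$, and write $e=\|w-w(\mu)\|$, $e^+=\|w^+-w(\mu)\|$. Let $\delta$ be either $0$ or $R(w,\mu)$, and let $\nu$ be either $V_x$ or $\lambda$.
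\begin{enumerate}
\item[(a)] If $\nu=V_x$, then $\limsup_{e\to0}e^+/e^2\ge1/(3\mu)$.
\item[(b)] If $s^+=\psi_1(x_1^+-x_1)$, then $\limsup_{e\to0}e^+/e^2\ge1/(2\mu)$.
\item[(c)] If $\delta=0$ and $\nu=\lambda$, then $\bm u^+$ is unbounded on the set $e<2\mu$, although all pivots are positive definite.
\item[(d)] For both algorithms of \cite{psm}, there is $w$ such that $w^+$ is interior, $e<5\mu$ and $e^+\ge6\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take $s=1$ and prescribe $b$, $v$ and $y>0$, so that $a=-y-\frac12b^2-\frac12v^2$. Then $D=y+\delta$, $r=\mu-y$ and $\lambda_1=1$. From \eqref{back},
\[
Q_{uu}^1=1+\frac{v^2}D,\quad \beta_1=-\frac v{D+v^2},\quad V_x^1=\frac{\mu+\delta}{D+v^2},\quad V_{xx}^1=\frac1{D+v^2}.
\]
Both choices of $\nu_1$ are positive, so $Q_{uu}^0=\diag(0,\nu_1)+V_{xx}^1(1,b)^T(1,b)$ is positive definite.

In \eqref{newton} we have $H(\nu)=\diag(0,\nu_1,1)$, $G=(1,b,v)$ and $\nabla L=(0,b,v)^T$. Hence $\Delta s=0$, $\Delta b=-b/\nu_1$ and $\Delta v=-v$. It follows that
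\begin{equation*}
d_1=\frac{b^2}{2\nu_1^2},\quad b^+=\Big(1-\frac1{\nu_1}\Big)b,\quad v^+=-\frac{v\,d_1}{D+v^2},\quad \psi_1(x_1^+-x_1)=1+\frac{d_1}{D+v^2}.
\end{equation*}
In (a)--(c) we let $\tau\downarrow0$.

(a) For $(b,v,y)=(\tau,0,\mu+\tau)$ we get $b^+=-\tau^2/(\mu+\delta)$, with $\delta\to0$ and $e^2/\tau^2\to3$.

(b) For $(b,v,y)=(\tau,0,\mu)$ both choices give $\nu_1=1$. Thus $s^+-1=\tau^2/(2\mu+2\delta)$, with $\delta\to0$ and $e^2/\tau^2\to1$.

(c) For $(b,v,y)=(\mu,\tau,\tau^2)$ we get $v^+=-\mu^2/(4\tau)\to-\infty$, while $e^2\to(\mu-\mu^2/2)^2+2\mu^2<4\mu^2$. Positive definiteness of the pivots holds at every interior point by \eqref{Tt}, since $T_0=\diag(0,s,s)+G^TG/D\succ0$.

(d) For $(b,v,y)=(3\mu,0,3\mu)$ we get $\nu_1=1/3$ and $b^+=-6\mu$, while $e^2=(2\mu+9\mu^2/2)^2+13\mu^2<25\mu^2$. In both variants $s^+>1$ and $y^+=\mu-81\mu^2/2>0$.
\end{proof}

Parts (a) and (d) show that the orders $1/\mu$ and $\mu$ in Theorem~\ref{thm:orig} are optimal. Parts (c), (a) and (b) show that Theorem~\ref{thm:unif} fails without (S1), (S2) and (S3), respectively. In part (c) the linear step is the exact primal-dual Newton step, so the failure is caused by the nonlinear forward pass alone.

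\section{Conclusions}\label{sec:con}

Under second-order sufficiency and strict complementarity, the quadratic constant of IPDDP is of order $1/\mu$ and its radius of contraction is of order $\mu$ in the worst case. Three changes to the sweep remove this dependence when the active gradients are also linearly independent. With the adaptive update, the stabilised method converges locally and Q-quadratically to an exact KKT point, assuming only second-order sufficiency and locally Lipschitz second derivatives.

The analysis is local, assumes exact arithmetic, and allows the constants to depend on the horizon. Combining the method with a globalisation such as the filter of \cite{xs}, and evaluating it numerically, are left for future work.

\end{document}
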